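# Tight Sample Complexity of Actor-Critic without Critic Approximation Error under Independent $k$-Step Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic (AC) with a fixed linear critic reaches an $\epsilon+\varepsilon_{\text{critic}}$ neighborhood of stationarity from $\mathcal O(\epsilon^{-2})$ independent transitions. Wang et al. (2024) removed $\varepsilon_{\text{critic}}$ at the same rate on a single Markovian trajectory, using a compatible $k$-step critic with $k$ logarithmic in $1/\epsilon$. Independent sampling is usually regarded as the easier setting. This paper shows that their guarantee is *impossible* there, for every algorithm.

Suppose that the policy class is $q$ times differentiable, the chain mixes at rate $\rho$, and the learner receives independent stationary fragments of $k$ transitions. We prove that
$$\widetilde{\mathcal O}\Big(\epsilon^{-3/2}\max\{1,\rho^{2k}/\epsilon\}^{3/(2q-1)}\Big)$$
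fragments suffice to find an $\epsilon$-stationary policy, and that the exponent is optimal whenever $\rho^{2k}$ is polynomially larger than $\epsilon$. With three derivatives, as assumed by Wang et al., the optimal exponent for independent transitions is $21/10$. The exponent $2$ becomes attainable exactly when $k$ reaches $(\frac1{12}+o(1))\log(1/\epsilon)/\log(1/\rho)$. The lower bound holds with a known policy class, fixed dimension and a uniformly non-degenerate Fisher matrix. The matching algorithm trains a nonparametric critic from finite differences of the average reward.

## 1 Introduction

Finite-time analyses of AC usually contain a term $\varepsilon_{\text{critic}}$ that does not vanish with more data. It measures how poorly the critic's features represent the value function. Single-timescale AC was first shown to attain $\|\nabla J\|^2\lesssim\epsilon+\varepsilon_{\text{critic}}$ with $\mathcal O(\epsilon^{-2})$ samples when every transition is drawn afresh (Chen et al., 2021; Olshevsky & Gharesifard, 2023). Chen & Zhao (2023) proved the same rate for the average reward, and found that Markovian sampling costs only logarithmic factors.

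Wang et al. (2024) removed $\varepsilon_{\text{critic}}$ with the compatible features of Sutton et al. (1999). Their Theorem 1 gives $\widetilde{\mathcal O}(\epsilon^{-2})$ samples on one trajectory, with a critic that looks $k=\Theta(\log(1/\epsilon))$ steps ahead.

The long lookahead matters for this critic. Compatible features have conditional mean zero in every state, so they cannot be bootstrapped (Peters & Schaal, 2008). The critic therefore fits a truncated return, whose bias is of order $\rho^k$. This leaves open whether another critic, or another method altogether, could obtain the same guarantee from short pieces of experience, ideally from the independent transitions of the earlier analyses. We show that none can, and we determine the rate for every lookahead below the truncation threshold.

### 1.1 Challenges and Contributions

**Table 1.** Sample complexity of making $\|\nabla J\|^2$ at most "Error". The policy class has $q$ derivatives.

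| Reference | Data | Error | Sample size |
|---|---|---|---|
| Chen & Zhao (2023) | independent transitions | $\epsilon+\varepsilon_{\text{critic}}$ | $\mathcal O(\epsilon^{-2})$ |
| Wang et al. (2024) | one trajectory | $\epsilon$ | $\widetilde{\mathcal O}(\epsilon^{-2})$ for $q=3$ |
| Akhavan et al. (2024), applied to $J$ | independent rewards | $\epsilon$ | exponent $3$ for $q=2$, and $5/2$ for $q=3$ |
| This work, upper and lower bounds | independent transitions | $\epsilon$ | exponent $5/2$ for $q=2$, and $21/10$ for $q=3$ |
| This work, upper and lower bounds | independent fragments with $\rho^k=\epsilon^\kappa$, $\kappa<\frac12$ | $\epsilon$ | exponent $\frac32+\frac{3(1-2\kappa)}{2q-1}$ |

The bias of a truncated gradient does not by itself give a lower bound. A stationary reward is an unbiased estimate of $J(\omega)$, so a learner can avoid all critic error by finite differences, even with $k=0$. The lower bound has to rule out this approach too.

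The problem also does not reduce to generic derivative-free optimization. The policy class is known and the rewards are bounded, which limits how many fine features $J$ can have in one region. Our algorithm exploits this limit and our hard instances saturate it. This is the origin of the denominator $2q-1$.

Finally, bounded scores and a non-degenerate Fisher matrix force the dimension to be bounded. High-dimensional chain constructions are therefore unavailable. Since $J$ is bounded on all of $\mathbb R^d$, its minima and saddle points must be hidden along with its maxima.

### 1.2 Related Work

**Lower bounds for policy optimization.** Paczolay et al. (2026), building on Arjevani et al. (2023), prove bounds of order $\epsilon^{-2}$ and $\epsilon^{-3/2}$ in our normalization. Their black-box models hide states and actions and allow parameter-dependent rewards. Our instances are ordinary MDPs with observed states and actions, and the learner knows the whole policy class.

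**Transitions versus trajectories.** Concealing a small latent model behind many randomly labelled states is a known device in offline reinforcement learning (Foster et al., 2022; Jia et al., 2024). We borrow it. In our setting the learner is adaptive and on-policy and can evaluate every policy, so this device alone gives no hardness.

**Stationary points in fixed dimension.** Hidden paths were used by Vavasis (1993) and Bubeck & Mikulincer (2020), and periodic landscapes by Hollender & Zampetakis (2023). Ou et al. (2026) use nested rooms with hidden exits to obtain sharp bounds for exact oracles. Our landscape belongs to this family. What is new is that its smallest pieces are concealed by noise, and that it is the average reward of a known smooth policy class.

**Derivative-free methods.** Akhavan et al. (2024) obtain $\mathcal O(\epsilon^{-(2q-1)/(q-1)})$ noisy evaluations for Hölder objectives of order $q$. Our algorithm uses interpolation models (Conn et al., 2009), comparisons across scales in the manner of Lepski (1990), and the potential argument for tracking a drifting linear predictor (Herbster & Warmuth, 2001).

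## 2 Preliminaries

**Markov Decision Processes.** An MDP has finite state and action spaces $\mathcal S,\mathcal A$ of arbitrary size, a kernel $P$, and a reward $R:\mathcal S\times\mathcal A\to[0,1]$. The policies $\pi_\omega$, $\omega\in\mathbb R^d$, are strictly positive. We write $d_\omega$ and $D_\omega$ for the stationary laws of the state and of the state-action pair, and set
$$J(\omega)=\mathbb E_{D_\omega}[R],\qquad \phi_\omega(s,a)=\nabla\log\pi_\omega(a|s),\qquad F_\omega=\mathbb E_{D_\omega}[\phi_\omega\phi_\omega^\top].$$
A parameter is $\epsilon$-stationary if $\|\nabla J(\omega)\|^2\le\epsilon$.

**Independent $k$-Step Sampling.** The learner knows the policy class, but not $P$ or $R$. In each round it chooses any $\omega$, based on the past and on private randomness. It then receives a fresh *fragment*
$$(s_0,a_0,R_0,\dots,s_k,a_k,R_k),\qquad s_0\sim d_\omega,\quad a_j\sim\pi_\omega(\cdot|s_j),\quad s_{j+1}\sim P(\cdot|s_j,a_j).$$
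At the end it outputs $\hat\omega$. Memory and computation are unrestricted. The case $k=1$ contains the i.i.d. model of Chen & Zhao (2023).

## 3 Main Results

**Assumption 1** (Uniform Ergodicity). For all $\omega,s,t$, we have $\|\mathbb P(s_t\in\cdot\mid s_0=s,\pi_\omega)-d_\omega\|_{\rm TV}\le m\rho^t$.

**Assumption 2** (Smoothness of Integer Order $q\ge2$). For all $(s,a)$, the score $\phi_\omega(s,a)$ and its derivatives up to order $q-2$ are bounded by $C_\phi$ and are $C_\phi$-Lipschitz in $\omega$.

**Assumption 3** (Non-Degeneracy). For all $\omega$, we have $F_\omega\succeq\lambda_{\min}I$.

For $q=2$, Assumption 2 amounts to the first three smoothness conditions of Wang et al. (2024). Our hard instances are $C^q$, with $\|\nabla^i\pi_\omega\|\le C\pi_\omega$ for $i\le q$. For $q=3$ they therefore satisfy all five of those conditions.

Both bounds are expressed through
$$h=\min\{1,\epsilon/\rho^{2k}\}^{1/(2q-1)},\qquad \mathsf N(\epsilon,k)=\epsilon^{-3/2}h^{-3}.$$

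### 3.1 Lower Bound

**Theorem 1.** *Fix $q\ge2$ and $\rho,\delta\in(0,1)$. There are constants $d=\mathcal O(q/\delta)$, $C_\phi$ and $\epsilon_0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\rho^{2k}\ge\epsilon^{1-\delta}$. Then there are a policy class on $\mathbb R^d$ and a family of MDPs such that:*

1. *Assumptions 1–3 hold with $m=1$ and $\lambda_{\min}=1/4$, and $|\mathcal S|,|\mathcal A|$ are polynomial in $1/\epsilon$.*
2. *Every learner using at most $\epsilon^{\delta}\,\mathsf N(\epsilon,k)$ fragments has, on some MDP in the family,*
$$\mathbb P\big(\|\nabla J(\hat\omega)\|^2>2\epsilon\big)\ge 3/4 .$$

*Proof sketch.* The complete proof is in Appendices A and B. Here we ignore small powers of $\epsilon$.

**Step 1 (Landscape):** We build a ridge of slope $\sqrt\epsilon$ and length $\epsilon^{-1/2}$, with stationary points only at its end. It passes through nested rooms with randomly placed exits. The smallest rooms have size $h$, and there are $\epsilon^{-1/2}h^{-1}$ of them.

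**Step 2 (Policy class):** One smooth policy class realizes all these landscapes. A unit length of ridge carries $1/h$ bumps of height $h\sqrt\epsilon$. Each needs a reward coefficient $h^{1-q}\sqrt\epsilon$, and these coefficients add in $\ell_2$. Rewards of size $h^{1/2-q}\sqrt\epsilon=\rho^k$ therefore suffice for the fine structure.

**Step 3 (Delay):** Assumption 1 permits an effect of size $\rho^k$ to arrive $k+1$ steps after the action that caused it. Random state labels prevent the learner from joining fragments. The fine structure is then visible only through noisy function values.

**Step 4 (Information):** Each smallest room costs $(h\sqrt\epsilon)^{-2}$ fragments, and rooms cannot be skipped. The total is $\epsilon^{-3/2}h^{-3}$. ∎

### 3.2 Matching Upper Bound

By discarding the ends of long fragments we may assume $\rho^{2k}\ge\epsilon$. This changes $\mathsf N$ by at most a constant factor. Set
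$$\ell=\log(1/\epsilon),\qquad \gamma=\sqrt\epsilon/\ell^2,\qquad v_i=2^{-i}h/\ell^4,$$
and let $i^*$ be the least $i\ge1$ with $\rho^kv_i^{q-1}\le\gamma$.

The algorithm keeps a center $x$ and a critic $\hat Y:\mathcal S\times\mathcal A\to[-C_Y\rho^k,C_Y\rho^k]$. The critic estimates the part of the $Q$ function that lies beyond the fragment. With $u_\omega=\pi_\omega/\pi_x-1$, define the surrogate
$$S(\omega)=\mathbb E\Big[R_k\prod_{j=0}^k\big(1+u_\omega(s_j,a_j)\big)+u_\omega(s_0,a_0)\hat Y(s_0,a_0)\Big],\tag{1}$$
where the fragment is drawn at $x$. Let $\hat S$ be its empirical version, and let $E=J-\hat S$ be the residual. To *measure $E(\omega)$ at scale $v$* means to estimate it within $\gamma v/\ell$ by averaging fresh rewards drawn at $\omega$.

Fix a finite set $X$ in the unit ball that contains $0$ and is unisolvent for polynomials of degree at most $q$. Let $I_{y,v}f$ be the polynomial interpolating $f$ on $y+vX$.

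Each *test* below is a linear combination $\mathcal T$ of point evaluations. To run it at scale $v$, measure $E$ at its points at scale $v$ and form the estimate $\hat{\mathcal T}$ of $\mathcal TE$. The test *fails* if $|\hat{\mathcal T}|>\gamma v$.

**Algorithm 1: Actor-Critic with a Finite-Difference Critic.** Start from any $x$ and $\hat Y=0$, and repeat the following iteration.

1. Form $\hat S$ so that $\|\nabla\hat S-\nabla S\|\le\gamma/\ell$ on the ball $B(x,2v_0)$.
2. Measure $E$ on $x+v_0X$ at scale $v_0$. Let $M$ be $\hat S$ plus the interpolant of these measurements.
3. Let $y$ maximize $M(y)-\frac12\sqrt\epsilon\,\|y-x\|$ over $B(x,v_0)$.
4. **Actor.** If $\|y-x\|=v_0$, run the test $\mathcal Tf=f(y)-I_{x,v_0}f(y)$ at scale $v_0$. If it passes, set $x\leftarrow y$ and begin a new iteration.
5. **Verification.** If $\|y-x\|<v_0$, put $A_0f=\nabla I_{x,v_0}f(y)$ and $A_if=\nabla I_{y,v_i}f(y)$. For $i=1,\dots,i^*$, run each coordinate of $v_i(A_i-A_{i-1})$ as a test at scale $v_i$. If all pass, output $y$.
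6. **Critic.** As soon as a test $\mathcal T$ fails at scale $v$, make the following update and begin a new iteration:
$$\hat Y\leftarrow{\rm clip}\Big(\hat Y+{\rm sign}(\hat{\mathcal T})\,\frac{\gamma v}{2C_0^2v^{2q}}\,\mathcal Tu\Big).$$

Here $\mathcal Tu$ is the known function obtained by applying $\mathcal T$ to $\omega\mapsto u_\omega(s,a)$, and clipping is to the range of the critic. The constants $C_Y,C_0$ are fixed in Appendix C.

**Theorem 2.** *Under Assumptions 1 and 2, for every $k\ge0$ and all small $\epsilon$, Algorithm 1 outputs an $\epsilon$-stationary point within $\widetilde{\mathcal O}(\mathsf N(\epsilon,k))$ fragments, with probability at least $1-\epsilon$. The hidden constants depend only on $d,q,m,\rho,C_\phi$.*

### 3.3 Consequences for Compatible Actor-Critic

Call $p$ *achievable* if $\epsilon^{-p-o(1)}$ fragments suffice for every fixed choice of $d,m,C_\phi,\lambda_{\min}$. Letting $\delta\to0$ in Theorem 1 and applying Theorem 2 gives the following.

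**Corollary 1.** *If $k=(\kappa+o(1))\log(1/\epsilon)/\log(1/\rho)$ with $0\le\kappa<1/2$, the least achievable exponent is*
$$\frac32+\frac{3(1-2\kappa)}{2q-1}.$$
*For constant $k$ it equals $5/2$ when $q=2$ and $21/10$ when $q=3$. It is at most $2$ if and only if $\kappa\ge(7-2q)/12$.*

The guarantee of Wang et al. (2024) gives $\mathbb E\|\nabla J(\hat\omega)\|^2\le\epsilon$ at a uniformly chosen iterate after $\widetilde{\mathcal O}(\epsilon^{-2})$ steps. By Theorem 1, under their assumptions no algorithm achieves this from independent fragments of length $o(\log(1/\epsilon))$.

**Remark 1.** One trajectory can simulate fragments of logarithmic length, up to total variation $\epsilon^{C}$, by inserting $\mathcal O(\log(1/\epsilon))$ burn-in steps before each. Theorem 2 then gives the familiar variance-reduced rate $\widetilde{\mathcal O}(\epsilon^{-3/2})$. For every $q$, a trajectory is therefore polynomially more informative than independent transitions.

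**Remark 2.** Theorem 1 concerns on-policy fragments and large state and action spaces. It does not restrict learners that carry information along a trajectory, such as those with recursive eligibility traces. It identifies the best exponent valid in all fixed dimensions, and a particular small dimension may allow a better one.

## 4 Conclusion

We determined the cost of removing the critic's approximation error when experience arrives in independent fragments. Under the assumptions used for compatible AC, the $\epsilon^{-2}$ rate requires logarithmically many consecutive transitions, whatever the algorithm. With a constant number of transitions the error can still be removed, at the optimal exponent $21/10$. Four derivatives of the policy are necessary and sufficient to bring this exponent below $2$.

## References

- Akhavan, A., Chzhen, E., Pontil, M., Tsybakov, A. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 2024.
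- Alon, N., Babai, L., Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bubeck, S., Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.
- Chen, T., Sun, Y., Yin, W. Closing the gap: tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*, 2021.
- Chen, X., Zhao, L. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023.
- Conn, A., Scheinberg, K., Vicente, L. *Introduction to Derivative-Free Optimization*. SIAM, 2009.
- Daubechies, I. *Ten Lectures on Wavelets*. SIAM, 1992.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D., Xu, Y. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
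- Herbster, M., Warmuth, M. Tracking the best linear predictor. *JMLR*, 2001.
- Hollender, A., Zampetakis, M. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Jia, Z., Rakhlin, A., Sekhari, A., Wei, C.-Y. Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*, 2024.
- Lepski, O. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- Olshevsky, A., Gharesifard, B. A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.*, 2023.
- Ou, W., Paudice, A., Wang, X. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
- Paczolay, G., Papini, M., Metelli, A., Harmati, I., Restelli, M. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
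- Peters, J., Schaal, S. Natural actor-critic. *Neurocomputing*, 2008.
- Sutton, R., McAllester, D., Singh, S., Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.
- Vavasis, S. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- Wang, Y., Wang, Y., Zhou, Y., Zou, S. Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. *ICML*, 2024.

---

# Appendix

## A Supporting Lemmas for Theorem 1

In Appendices A and B, the constants $c,C>0$ depend only on $q,\rho,\delta$, and $\epsilon$ is small in terms of these. Set
$$\eta=\frac{\delta}{16q},\qquad \Lambda=\lceil\epsilon^{-\eta}\rceil,\qquad g=\Lambda\sqrt\epsilon .$$
Let $n$ be the least odd integer with $n\ge6/\eta$, and let $d=2n+1$. The hypothesis of Theorem 1 gives
$$k\le C\log(1/\epsilon),\qquad \epsilon^{1/3}\le h\le\Lambda^{-6},\qquad \rho^kh^{q-1/2}=\sqrt\epsilon .$$
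Let $j_-$ be the least integer with $\Lambda^{j_-}\ge\Lambda^6h$, and let $j_+$ be the largest integer with $g\Lambda^{j_++3}\le1$. Then $j_-\le0$, $j_+\ge2$ and $j_+-j_-\le C$. Put $W=\Lambda^{j_+}$ and $H=\Lambda^3W$.

### A.1 Nested Ridges

Fix a smooth even $\psi_1:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, is non-increasing on $[0,\infty)$, and is concave where $\psi_1\ge1/4$. On that last set, $1-\psi_1\le|\psi_1'|$.

For $y\in\mathbb R^n$, let $\psi(y)=\prod_i\psi_1(y_i)$ and $\psi_{\bar y,w}(y)=\psi((y-\bar y)/w)$. Then
$$\psi(y)\ge\tfrac14\quad\Longrightarrow\quad 1-\psi(y)\le\sum_i|\psi_1'(y_i)|\le4\|\nabla\psi(y)\|_1 .\tag{2}$$
Fix also a smooth non-decreasing $\zeta$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

For $j_-\le j\le j_+$, a *ridge of level $j$* is a random function $U_j(t,y)$ on $[0,\tau_j]\times\mathbb R^n$. We call the coordinate $t$ time. The ridge is a concatenation of the phases below. Every phase except Room lasts $\Lambda^{j+1}$, and within it $\zeta$ stands for $\zeta(\text{elapsed time}/\Lambda^{j+1})$. Initially $e=0$.

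- **Shrink.** $U_j=2t\,\psi_{0,w}$ with $w=\Lambda^{j-2\zeta}$.
- **Move.** Draw a fresh $p$ uniformly from $[-\Lambda^j/8,\Lambda^j/8]^n$. Set $U_j=2t\,\psi_{(1-\zeta)e+\zeta p,\ \Lambda^{j-2}}$.
- **Widen.** $U_j=2t\,\psi_{p,w}$ with $w=\Lambda^{j-2+\zeta}$.
- **Room.** This phase starts at a time $t_0$ and lasts $\tau_{j-1}$. With an independent ridge $U_{j-1}$, set
$$U_j=2t_0\,\psi_{p,\Lambda^{j-1}}+U_{j-1}(t-t_0,y-p).$$
Then reset $e$ to $p$ plus the exit of $U_{j-1}$.
- **Fade.** $U_j=2t_0(1-\zeta)\,\psi_{p,\Lambda^{j-1}}+2(t-t_0+\zeta t_0)\,\psi_{e,\Lambda^{j-2}}$.

For $j>j_-$, the order is Shrink, then $\Lambda$ repetitions of (Move, Widen, Room, Fade), then Move and Widen. A ridge of level $j_-$, called a *leaf*, consists of Shrink, Move and Widen. The *exit* of a ridge is its last draw $p$. The first term in Room and in Fade is the *floor* of that room.

A ridge starts as $2t\psi_{0,\Lambda^j}$ and ends as $2t\psi_{{\rm exit},\Lambda^{j-1}}$. Consecutive formulas therefore agree near each junction, and $U_j$ is smooth.

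We have $\tau_{j_-}=3\Lambda^{j_-+1}$ and $\tau_j=(3\Lambda+3)\Lambda^{j+1}+\Lambda\tau_{j-1}$, so
$$\Lambda^{j+1}\le\tau_j\le C\Lambda^{j+2}.$$
By induction, $0\le U_j\le2t$, and after Shrink the support lies in $\|y\|_\infty\le\Lambda^j/8+2\Lambda^{j-1}<\Lambda^j/2$.

**Lemma 1.** *Let $V(y)$ be smooth and constant on $\|y\|_\infty\le\Lambda^j/2$, with $y_i\partial_iV\le0$ for all $i$. Then $f=U_j+V-t$ satisfies $\|\nabla f\|\ge c$ on $[\Lambda^{j+1}/3,\tau_j]\times\mathbb R^n$.*

*Proof.* We always have $\|\nabla_yf\|\ge\|\nabla_yU_j\|$. During Shrink, this holds because $\partial_iU_j$ and $\partial_iV$ never have opposite signs. Afterwards, $V$ is constant near the support of $U_j$. In the first two cases below it is thus enough to prove
$$|\partial_tf|\ge\tfrac12-C\|\nabla_yU_j\|.\tag{3}$$

*Shrink, Move, Widen, and the first $\Lambda^j/3$ time units of a Room.* Here $U_j=2t\psi_{\bar y,w}$ with $t\ge w$ and $\|\bar y'\|+|w'|\le1$. Hence
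$$\partial_tf=2\psi_{\bar y,w}-1+\mathcal O(\|\nabla_yU_j\|).$$
If $\psi_{\bar y,w}<1/4$, this gives (3). Otherwise (2) gives $1-\psi_{\bar y,w}\le C\|\nabla_yU_j\|$, and (3) follows again.

*Fade.* Abbreviate the two bumps by $\psi_p$ and $\psi_e$. We have $\psi_p=1$ near the support of $\psi_e$, and
$$\partial_tf=2\psi_e-1-2t_0\dot\zeta\,(\psi_p-\psi_e),\qquad 0\le t_0\dot\zeta\le C\Lambda .$$
If $\psi_e<1/4$, then $\partial_tf\le-1/2$. Otherwise $\partial_tf\ge1-C\Lambda(1-\psi_e)$. In that case $t-t_0\ge\Lambda^j$ and (2) give $\|\nabla_yU_j\|\ge c\Lambda^2(1-\psi_e)$, so (3) holds.

*The rest of a Room.* Where $\|y\|_\infty\ge\Lambda^j/2$, we have $\partial_tf=-1$. Elsewhere, up to a translation and an additive constant, $f$ is the function of the lemma at level $j-1$ with $V=2t_0\psi_{0,\Lambda^{j-1}}$. Induction on $j$ finishes the proof. ∎

### A.2 A Bounded Landscape on $\mathbb R^d$

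Let $b(t)=Wb_1(t/W)$. Here $b_1$ is a fixed smooth, even, convex function that is constant on $[-\frac12,\frac12]$ and equals $|t|$ for $|t|\ge1$. In particular $b(t)\ge|t|$.

Let $\tau=\tau_{j_+}$, and let $e^*$ be the exit of $U_{j_+}$. Extend this ridge to $\mathbb R^{n+1}$ by
$$U(t,y)=\begin{cases}(t+b(t))\,\psi_{0,W}(y),&t\le W,\\ U_{j_+}(t,y),&W\le t\le\tau,\\ 2t\,\big(1-\zeta(\tfrac{t-\tau}{\Lambda W})\big)\,\psi_{e^*,W/\Lambda}(y),&t\ge\tau .\end{cases}$$
This function is smooth, is supported in $[-H/8,H/8]^{n+1}$, and is bounded by $CH/\Lambda$.

Let $\bar b=H/2-b$ on $[-H/2,H/2]$, extended by $\bar b(t+H)=-\bar b(t)$. The extension is smooth. Define the background $\mathcal B(\omega)=\sum_{i=1}^d\bar b(\omega_i)$.

We place a copy of $U$ at every point of $H\mathbb Z^d$. Given $\omega$, let $H\nu$ be the nearest such point, with a fixed rule for ties. Since $d=2n+1$, at least $n+1$ entries of $\nu$ have the same parity. Let $x(\omega)=(t(\omega),y(\omega))$ consist of the first $n+1$ corresponding coordinates of $\omega-H\nu$. Let $x'(\omega)$ consist of the other $n$ coordinates. Set
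$$\chi(\omega)=\pm\psi\big(8x'(\omega)/H\big),\qquad (\mathcal Lf)(\omega)=\chi(\omega)f(x(\omega)),$$
with the plus sign for even parity. For $f$ supported in $[-H/4,H/4]^{n+1}$, we have $\|\mathcal Lf\|_{C^i}\le C\|f\|_{C^i}$ for $i\le q$.

**Lemma 2.** *If $\|y(\omega)-e^*\|_\infty>2W/\Lambda$, then $\|\nabla(\mathcal B+\mathcal LU)(\omega)\|\ge c$.*

*Proof.* If some $|x_i'|\ge W$, the corresponding partial derivative has size at least $1-C\|U\|_\infty/H\ge1/2$. Otherwise $|\chi|=1$, and the gradient in $x$ is $\pm\nabla f$, where
$$f=U-b(t)-\sum_ib(y_i).$$

For $t\le\Lambda W/3$, we have $U=(t+b(t))\psi_{0,W}$. Either $\|y\|_\infty\le W$ and $\partial_tf=1$, or some $|y_i|>W$ and $|\partial_{y_i}f|\ge1$.

For $\Lambda W/3\le t\le\tau$, apply Lemma 1. For $t\ge\tau$, the hypothesis gives $\partial_tf=-1$. ∎

### A.3 Coarse and Fine Parts

Unrolling the recursion writes $U$, at each time, as a sum of at most $C$ nonnegative *tubes* $a(t)\psi_{\bar y(t),w(t)}$. The amplitudes $a$, the widths $w$ and the phase times are deterministic. Only the centers $\bar y$ are random. A tube belonging to a ridge of level $j$ has $\Lambda^{j-2}\le w\le\Lambda^j$ and $a\le C\Lambda^{j+2}$.

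Multiply each ridge of level $1$, including its descendants, by $\zeta(t)\zeta(\tau_1-t)$ in its own time. Let $U^{\rm f}$ be the sum of these functions, placed as in $U$, and let $U^{\rm c}=U-U^{\rm f}$. Both are smooth sums of nonnegative tubes. All tubes of $U^{\rm c}$ have width at least $1$, and the leaves lie entirely in $U^{\rm f}$.

Let $\mu=q+(n+1)/2$, which is an integer, and define
$$\|f\|_*=\|f\|_\infty+\sup_{\text{unit cubes }Q}\|\nabla^\mu f\|_{L^2(Q)} .$$

**Lemma 3.** *We have $\|gU^{\rm c}\|_*\le C/\Lambda$ and $\|gU^{\rm f}\|_*\le C\rho^k/\Lambda$.*

*Proof.* Write $\bar w=\min\{w,1\}$. By the phase formulas, every tube satisfies, for $1\le i\le\mu$,
$$a\le C\Lambda^4w,\qquad |a^{(i)}|\le C\Lambda^4\bar w^{1-i},\qquad \|\bar y^{(i)}\|+|w^{(i)}|\le Cw^{1-i}.$$
Its derivatives of order $\mu$ are therefore at most $C\Lambda^4\bar w^{1-\mu}$. A time slice of its support meets a unit cube in volume at most $C\bar w^n$. So the integral of the squared derivatives over that slice is at most
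$$C\Lambda^8\bar w^{2-2\mu+n}=C\Lambda^8\bar w^{1-2q}.$$

For the coarse part this gives $\|gU^{\rm c}\|_*\le Cg(\Lambda^{j_++2}+\Lambda^4)\le C/\Lambda$. For the fine part, $\|U^{\rm f}\|_\infty\le C\Lambda^3$ and $\bar w\ge\Lambda^4h$. Hence
$$\|gU^{\rm f}\|_*\le Cg\Lambda^4(\Lambda^4h)^{1/2-q}=C\Lambda^{7-4q}\rho^k\le C\rho^k/\Lambda.\qquad∎$$

### A.4 One Policy Class for All Landscapes

**Lemma 4.** *There are a set $\mathcal A_0$ of size polynomial in $1/\epsilon$ and positive $C^q$ distributions $\pi^0_\omega$ on it, with $\|\nabla^i\pi^0_\omega\|\le C\pi^0_\omega$ for $i\le q$. There are also points $z(a)\in\mathbb R^{n+1}$, a number $\alpha\asymp\log^{-2}(1/\epsilon)$, a linear operator $\Pi$, and a map $f\mapsto r_f\in\mathbb R^{\mathcal A_0}$, with the following properties.*

1. *For bounded $f$, the value $r_f(a)$ depends only on $f$ within distance $C$ of $z(a)$. Moreover, $|\Pi f(x)|\le C\sup_{B(x,C\epsilon)}|f|$.*
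2. *If $f$ is smooth, is supported in $[-H/8,H/8]^{n+1}$ and has $\|f\|_*\le1$, then*
$$|r_f|\le1,\qquad \|\Pi f-f\|_{C^1}\le C\epsilon,\qquad \mathbb E_{\pi^0_\omega}[r_f]=\alpha\,\mathcal L\Pi f(\omega).$$

*Proof.* **Wavelets.** Take an orthonormal tensor basis $\{\Psi_\lambda\}$ of $L^2(\mathbb R^{n+1})$ made of compactly supported $C^q$ scaling functions and wavelets, with the wavelets orthogonal to polynomials of degree below $\mu$ (Daubechies, 1992). We count the scaling functions as scale $0$. An element of scale $l\ge0$ is supported in a cube $Q_\lambda$ of side $C2^{-l}$. At each scale these cubes have bounded overlap. Put
$$\widetilde\Psi_\lambda=2^{-l\mu}\Psi_\lambda,\qquad f_\lambda=2^{l\mu}\langle f,\Psi_\lambda\rangle .$$
Then $\|\nabla^i\widetilde\Psi_\lambda\|_\infty\le C2^{-l(q-i)}$ for $i\le q$. For wavelets, Poincaré's inequality gives $|f_\lambda|\le C\|\nabla^\mu f\|_{L^2(Q_\lambda)}$. For scaling functions, $|f_\lambda|\le C\|f\|_\infty$.

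Let $K=\lceil\log_2(1/\epsilon)\rceil$, and let $\Pi f$ be the sum of $f_\lambda\widetilde\Psi_\lambda$ over scales $l<K$. This is the projection onto the span of the scaling functions of resolution $2^{-K}$, which gives the bound on $\Pi$ in item 1. Summing over $l\ge K$ gives $\|\Pi f-f\|_{C^1}\le C\epsilon\|f\|_*$.

Attach each $\lambda$ with $l<K$ and $Q_\lambda\subset[-H/4,H/4]^{n+1}$ to an integer point $z$ nearest the center of $Q_\lambda$. Let $\mathcal I_z$ be the set of indices attached to $z$. Bounded overlap gives
$$\sum_{\lambda\in\mathcal I_z}f_\lambda^2\le CK\|f\|_*^2.\tag{4}$$

**Rewards.** Let $\sigma=(\sigma_\lambda)$ be four-wise independent signs, uniform on a sample space $\Sigma$ of polynomial size (Alon et al., 1986). For any vector $\xi$, the fourth moment of $\langle\sigma,\xi\rangle$ is at most $3\|\xi\|^4$. Hölder's inequality then gives $\mathbb E|\langle\sigma,\xi\rangle|\ge\|\xi\|/\sqrt3$.

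By the Hahn–Banach theorem, every vector $(\beta_\lambda)_{\lambda\in\mathcal I_z}$ can thus be written as $\beta_\lambda=\mathbb E[r(\sigma)\sigma_\lambda]$ with $|r|\le\sqrt3\|\beta\|$. Let $r_f(z,\cdot)$ be such a function of least $L^2$ norm for $\beta_\lambda=c_1f_\lambda/K$. It depends only on $f$ near $z$. By (4), for small $c_1$ it is bounded by $1$ whenever $\|f\|_*\le1$.

**Policy.** Draw $v\in\mathbb Z^d$ with probability proportional to $\exp(-\sqrt{1+\|\omega-v\|^2})$, and let $p_z(\omega)=\mathbb P(x(v)=z)$. Here $z$ ranges over the finite set $x(\mathbb Z^d)$. We have $\|\nabla^ip_z\|\le Cp_z$ for $i\le q$. Define
$$u_{z,\sigma}=\frac{c_1}K\sum_{\lambda\in\mathcal I_z}\sigma_\lambda\,\mathcal L\widetilde\Psi_\lambda .$$
Bounded overlap gives $\|u_{z,\sigma}\|_{C^q}\le Cc_1$. Every point in the support of $u_{z,\sigma}$ is within distance $C$ of some $v$ with $x(v)=z$, so $p_z\ge c$ there. For small $c_1$ we get $|u_{z,\sigma}|\le p_z/2$.

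An action is $a=(z,\sigma,\iota)$ with $\iota=\pm1$. Set
$$\pi^0_\omega(a)=\frac{p_z(\omega)+\iota\,u_{z,\sigma}(\omega)}{2|\Sigma|},\qquad z(a)=z,\qquad r_f(a)=\iota\,r_f(z,\sigma).$$
The derivative bounds follow, and
$$\mathbb E_{\pi_\omega^0}[r_f]=\sum_z\mathbb E_\sigma\big[r_f(z,\sigma)u_{z,\sigma}(\omega)\big]=(c_1/K)^2\,\mathcal L\Pi f(\omega).$$
Take $\alpha=(c_1/K)^2$. ∎

## B Lower Bound Analysis

### B.1 The Hard MDPs

**Policy.** The policy ignores the state. An action has the following independent components:

- an element of $\mathcal A_0$ with law $\pi^0_\omega$;
- a sign $\iota_0$ with mean $\alpha g\mathcal B(\omega)$;
- $2d$ signs with means $\frac12\cos\omega_i$ and $\frac12\sin\omega_i$.

Since $|\alpha g\mathcal B|\le1/2$ and $\mathcal B$ has bounded derivatives, Assumption 2 holds. Fisher information adds over independent components, and the last $2d$ signs contribute at least $I/4$. So Assumption 3 holds. The policy class does not depend on the draws that define $U$.

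**Dynamics.** A state consists of a layer in $\{0,\dots,k+1\}$, a bit in $\{\pm1\}$, a coin in $\{\pm1\}$, and a tag in $\{1,\dots,\lceil\epsilon^{-6}\rceil\}$. The coin and the tag are redrawn uniformly at every step.

From layer $i\le k$, the chain advances to layer $i+1$ with probability $\rho$ and otherwise returns to layer $0$. From layer $k+1$ it returns to layer $0$. Each return sets the bit to $+1$. Every step therefore regenerates with probability at least $1-\rho$, which gives Assumption 1 with $m=1$.

Let $\Delta$ be the stationary mass of the last layer. Then
$$(1-\rho)\rho^{k+1}\le\Delta\le\frac1{k+2}.$$
By Lemma 3, item 2 of Lemma 4 applies to $gU^{\rm c}$ and to $gU^{\rm f}/\Delta$. Call the resulting functions of the action $r^{\rm c}$ and $r^{\rm f}$. On advancing from layer $0$ under action $a$, the new bit has mean $r^{\rm f}(a)$. Later advances preserve the bit.

**Reward.** The *signal* $\xi(s)$ is the bit in layer $k+1$ and the coin in all other layers. Set
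$$R(s,a)=\tfrac12+\tfrac16\big(\iota_0+r^{\rm c}(a)+\xi(s)\big)\in[0,1].$$
Finally, relabel the states by a uniformly random permutation.

The stationary mean of the signal is
$$\theta(\omega)=\Delta\,\mathbb E_{\pi_\omega}[r^{\rm f}]=\alpha g\,\mathcal L\Pi U^{\rm f}(\omega).$$
Hence $J=\frac12+\frac{\alpha g}6(\mathcal B+\mathcal L\Pi U)$. Lemmas 2 and 4 give
$$\|y(\omega)-e^*\|_\infty>2W/\Lambda\quad\Longrightarrow\quad\|\nabla J(\omega)\|\ge\tfrac\alpha6(cg-C\epsilon)>\sqrt{2\epsilon}.\tag{5}$$

### B.2 Information in a Fragment

The learner observes at most $(k+1)\epsilon^{-5/2}$ states. Their tags are i.i.d., so all these states are distinct with probability $1-o(1)$.

Generate the permutation lazily: list the labels in random order, and give the next unused label to each newly met state. When no state repeats, the learner sees exactly this list, which it could have generated itself. At a cost of $o(1)$ in probability, we may thus assume that it observes only $(a_j,r^{\rm c}(a_j),\xi_j)_{j=0}^k$, where $\xi_j=\xi(s_j)$.

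The actions are i.i.d. with law $\pi_\omega$. The last layer is visited at most once in a fragment, and at each position with probability $\Delta$. The bit shown there was generated by an action taken before the fragment began. The signals are therefore independent of the observed actions. Their density relative to uniform signs is
$$1+\theta(\omega)\sum_{j=0}^k\xi_j .\tag{6}$$
If $|\theta|,|\theta'|\le\Delta/2$, both corresponding densities are at least $1/2$. Their $\chi^2$ divergence is then at most
$$2(k+1)(\theta-\theta')^2.\tag{7}$$

By Lemma 4, a round depends on $U$ only through $U^{\rm f}$ on $B(x(\omega),C\epsilon)$ and through $U^{\rm c}$ on the $k+1$ balls $B(z(a_j),C)$. We call these $k+2$ balls the *probes* of the round. A probe *hits* a tube if it meets the support of that tube within the part, $U^{\rm f}$ or $U^{\rm c}$, that the probe reads.

### B.3 Later Tubes Are Hidden

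There are $N=\Lambda^{j_+-j_-}$ leaves. Number them in time order, and let $t_i$ be the starting time of leaf $i$. Let $\mathcal G_i$ be generated by the draws $p$ made before $t_i$. Relative to $i$, a tube at time $t$ is:

- *known*, if $t<t_i$ or it is the floor of a room containing leaf $i$;
- *current*, if it belongs to leaf $i$;
- *hidden*, otherwise.

Known tubes are $\mathcal G_i$-measurable.

**Lemma 5.** *Given $\mathcal G_i$, a fixed probe hits a hidden tube with probability at most $C\Lambda^{-n}$.*

*Proof.* Each center is a deterministic linear combination of the independent draws. Consider a hidden tube of width $w$ belonging to a ridge of level $j$. We exhibit a draw that enters its center with coefficient at least $1/2$ and is uniform on a cube of side at least $\Lambda w/4$.

1. In Shrink, or in the first Move while $\zeta<1/2$, the ridge begins after leaf $i$. Use the parent's draw that placed this ridge. Its cube has side $\Lambda^{j+1}/4$, and $w\le\Lambda^j$.
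2. In a Move with $\zeta\ge1/2$, in Widen, in the floor of a later room, or in the final piece of $U$, use the ridge's latest $p$. Its cube has side $\Lambda^j/4$, and $w\le\Lambda^{j-1}$.
3. In the narrow tube of a Fade, or in the following Move while $\zeta<1/2$, use the exit of the preceding sub-ridge. Its cube has side $\Lambda^{j-1}/4$, and $w=\Lambda^{j-2}$.

In each case the tube occurs after leaf $i$, and leaf $i$ does not start between the chosen draw and the tube. The draw is therefore made after $t_i$. So the center has conditional density at most $(8/(\Lambda w))^n$ given $\mathcal G_i$.

The radius of a probe is at most $C$ times the width of any tube that it reads. Its time window thus meets at most $C$ phases containing such tubes. Within the window, the center and width of each tube change by at most $Cw$. Fix one time in the window for each tube. A hit requires the center at that time to lie in a fixed cube of side $Cw$, which has probability at most $C\Lambda^{-n}$. ∎

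### B.4 Proof of Theorem 1

Let $n_0=\lfloor\Lambda^{-19}h^{-2}\epsilon^{-1}\rfloor$. The definitions of $j_\pm$ give $N\ge\Lambda^{-12}h^{-1}\epsilon^{-1/2}$. Since $31\eta<\delta$,
$$Nn_0\ge\tfrac12\Lambda^{-31}\epsilon^{-3/2}h^{-3}\ge\epsilon^\delta\,\mathsf N(\epsilon,k).$$
We may assume that the learner plays exactly $N$ stages of $n_0$ rounds. Note that $N\le\epsilon^{-1}$, $n_0\le\epsilon^{-2}$ and $\Lambda^{-n}\le\epsilon^6$.

**The hybrid experiment.** In stage $i$, compute $r^{\rm c}$ and $\theta$ after deleting all tubes that are hidden relative to $i$, and draw the signals from (6). Extend the learner arbitrarily to any new inputs that this creates. Tubes are nonnegative, so Lemmas 3 and 4 give $|\theta|\le Cg\|U^{\rm f}\|_\infty\le\Delta/2$ after any deletion.

Let $\mathcal E_i$ be the event that a probe of stage $i$ hits a tube hidden relative to $i$. The real and hybrid experiments can be coupled so that they agree unless some $\mathcal E_i$ occurs in the hybrid.

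**Bounding one stage.** Fix $i$. The *null* experiment follows the hybrid through stage $i-1$, and in stage $i$ it also deletes the current tube. All tubes used through stage $i$ are then $\mathcal G_i$-measurable. Given $\mathcal G_i$, the probes are therefore independent of the remaining draws. Lemma 5 yields
$$\mathbb P_{\rm null}(\mathcal E_i)\le Cn_0(k+2)\Lambda^{-n}.$$

The current tube lies in $U^{\rm f}$ and has height at most $2\tau_{j_-}\le6\Lambda^8h$. Deleting it leaves $r^{\rm c}$ unchanged and changes $\theta$ by at most $C\Lambda^9h\sqrt\epsilon$. By (7), given all the draws and the past, each round has $\chi^2$ divergence at most
$$C(k+1)\Lambda^{18}h^2\epsilon\le1/n_0.$$
The likelihood ratio of the hybrid to the null, through stage $i$, thus has second moment at most $(1+1/n_0)^{n_0}\le3$. By Cauchy–Schwarz,
$$\sum_{i=1}^N\mathbb P_{\rm hyb}(\mathcal E_i)\le N\sqrt{Cn_0(k+2)\Lambda^{-n}}\le C\epsilon\sqrt{k+2}=o(1).$$

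**The output.** The exit $e^*$ appears only in tubes that are hidden in every stage. In the hybrid, $\hat\omega$ is therefore independent of $e^*$, and
$$\mathbb P_{\rm hyb}\big(\|y(\hat\omega)-e^*\|_\infty\le2W/\Lambda\big)\le(16/\Lambda)^n .$$
By the coupling and (5), the real experiment has $\|\nabla J(\hat\omega)\|^2>2\epsilon$ with probability $1-o(1)$. This probability is averaged over the draws and the permutation, so some fixed MDP attains at least $3/4$. ∎

## C Upper Bound Analysis

Constants now depend only on $d,q,m,\rho,C_\phi$. Recall that $k\le C\ell$, $h\le1$ and $\rho^kh^{q-1/2}=\sqrt\epsilon$. By Assumption 2, on $B(x,1)$ the map $\omega\mapsto u_\omega(s,a)$ has bounded Lipschitz derivatives up to order $q-1$, uniformly in $(s,a)$.

### C.1 Local Expansion of the Average Reward

Let $G_x(\omega)$ be the first term of (1), and define the tail of the $Q$ function by
$$Y_x(s,a)=\sum_{j>k}\mathbb E\big[R_j-J(x)\mid s_0=s,\ a_0=a,\ \pi_x\big].$$
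Assumption 1 gives $\|Y_x\|_\infty\le C_Y\rho^k$, which fixes $C_Y$.

**Lemma 6.** *For $\|\omega-x\|\le c/\ell$,*
$$\|D_\omega-D_x\|_1\le C\|\omega-x\|,\qquad \|Y_\omega-Y_x\|_\infty\le C\ell\rho^k\|\omega-x\|.$$
*On the same ball,*
$$J(\omega)=G_x(\omega)+\mathbb E_{D_x}[u_\omega Y_x]+\mathsf p(\omega)+\mathsf e(\omega),$$
*where $\mathsf p$ is a polynomial of degree at most $q$ and $\|\nabla\mathsf e(\omega)\|\le C\ell^{q+1}\rho^k\|\omega-x\|^q$.*

*Proof.* Consider complex functions $u(s,a)$ with $\sum_a\pi_x(a|s)u(s,a)=0$ for every $s$. Define
$$(\mathsf P_uf)(s,a)=\sum_{s',a'}P(s'|s,a)\,\pi_x(a'|s')\,(1+u(s',a'))\,f(s',a').$$
This operator fixes constants, so it acts on functions modulo constants. In the quotient sup-norm $\|\cdot\|_\circ$, we have $\|\mathsf P_0^j\|_\circ\le C\rho^j$ and $\|\mathsf P_u-\mathsf P_0\|_\circ\le\|u\|_\infty$. Expanding the power gives
$$\|\mathsf P_u^j\|_\circ\le C(\rho+C\|u\|_\infty)^j .$$
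Since $k\le C\ell$, the series $Y(u)=\sum_{j>k}\mathsf P_u^jR$ is holomorphic on $\|u\|_\infty<c/\ell$, with values in the quotient and norm at most $C\rho^k$. By Cauchy's estimates, its $i$-th derivative is at most $C\ell^i\rho^k$ on half that ball. Modulo constants, $Y(u_\omega)=Y_\omega$.

Stationarity gives $\mathbb E_{D_x}[\mathsf P_uf]=\mathbb E_{D_x}[(1+u)f]$. For $j\ge1$ it follows that
$$\mathbb E_{D_x}[(1+u)\mathsf P_u^jf]-\mathbb E_{D_x}[(1+u)\mathsf P_u^{j-1}f]=\mathbb E_{D_x}[u\,\mathsf P_u^jf].$$
For $u=u_\omega$, the first term tends to $\mathbb E_{D_\omega}[f]$ as $j\to\infty$. It equals $G_x(\omega)$ when $j=k$ and $f=R$. Telescoping gives
$$\mathbb E_{D_\omega}[f]-\mathbb E_{D_x}[f]=\sum_{j\ge0}\mathbb E_{D_x}[u_\omega\mathsf P_{u_\omega}^jf],\qquad J(\omega)-G_x(\omega)=\mathbb E_{D_x}[u_\omega Y(u_\omega)].$$
Because $\mathbb E_{D_x}[u_\omega]=0$, the first identity proves the bound on $D_\omega-D_x$.

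Cauchy's estimate bounds $\|Y_\omega-Y_x\|_\circ$. The additive constant is controlled by $\mathbb E_{D_x}[Y_x]=\mathbb E_{D_\omega}[Y_\omega]=0$, which gives
$$|\mathbb E_{D_x}[Y_\omega-Y_x]|\le\|D_\omega-D_x\|_1\|Y_\omega\|_\infty .$$
This proves the bound on $\|Y_\omega-Y_x\|_\infty$.

It remains to expand $\mathcal N(u_\omega)$, where $\mathcal N(u)=\mathbb E_{D_x}[u(Y(u)-Y(0))]$. We have $\mathcal N'(0)=0$ and $\|\mathcal N^{(i)}\|\le C\ell^i\rho^k$. Let $\bar u_\omega$ be the Taylor polynomial of $u_\omega$ at $x$ of degree $q-1$, and write $r=\|\omega-x\|$. Then $\bar u_\omega$ also has conditional mean zero, and
$$\|u_\omega-\bar u_\omega\|_\infty\le Cr^q,\qquad \|\nabla u_\omega-\nabla\bar u_\omega\|_\infty\le Cr^{q-1}.$$
The gradient of $\mathcal N(u_\omega)-\mathcal N(\bar u_\omega)$ equals
$$\mathcal N'(u_\omega)(\nabla u_\omega-\nabla\bar u_\omega)+\big(\mathcal N'(u_\omega)-\mathcal N'(\bar u_\omega)\big)\nabla\bar u_\omega ,$$
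which has norm at most $C\ell^2\rho^kr^q$. The function $\mathcal N(\bar u_\omega)$ is smooth, with derivatives of order $q+1$ at most $C\ell^{q+1}\rho^k$. Take $\mathsf p$ to be its Taylor polynomial of degree $q$. ∎

### C.2 Estimation Error and Critic Progress

Since $(k+1)v_0\le1$, the random function inside (1) has a gradient that is bounded by $C\ell$ and is $C\ell^2$-Lipschitz on $B(x,2v_0)$. Hoeffding's inequality on a net shows that Step 1 needs $\widetilde{\mathcal O}(\epsilon^{-1})$ fragments. A measurement at scale $v$ needs $\widetilde{\mathcal O}(\epsilon^{-1}v^{-2})$ fragments.

We give each estimate conditional failure probability $\epsilon^{10}$. Appendix C.3 shows that, as long as all estimates are accurate, only $\widetilde{\mathcal O}(\epsilon^{-5/2})$ fragments are used. A union bound then shows that all estimates are accurate with probability at least $1-\epsilon$. We work on this event.

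We have $C\ell^{q+1}\rho^k(2v_0)^q\le C\ell^{1-3q}\sqrt\epsilon\le\gamma/\ell$. Lemma 6 and Step 1 therefore give, on $B(x,2v_0)$,
$$E(\omega)=\mathsf p(\omega)+\mathbb E_{D_x}\big[u_\omega(Y_x-\hat Y)\big]+\tilde{\mathsf e}(\omega),\qquad\|\nabla\tilde{\mathsf e}\|\le2\gamma/\ell .\tag{8}$$

Every test at scale $v$ uses at most $C$ points of this ball, forming a set of diameter at most $6v$. Its coefficients are bounded by $C$, and it annihilates polynomials of degree at most $q$. Taylor's theorem gives $\|\mathcal Tu\|_\infty\le C_0v^q$, which fixes $C_0$. By (8),
$$\big|\hat{\mathcal T}-\mathcal TE\big|+\big|\mathcal TE-\mathbb E_{D_x}[(\mathcal Tu)(Y_x-\hat Y)]\big|\le C\gamma v/\ell\le\gamma v/2 .\tag{9}$$
In particular, a test that passes has $|\mathcal TE|\le2\gamma v$.

Define the tracking error $\Phi=\mathbb E_{D_x}[(Y_x-\hat Y)^2]$.

**Lemma 7.**

1. *A critic update at scale $v$ decreases $\Phi$ by at least $\gamma^2v^{2-2q}/(4C_0^2)$.*
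2. *An actor update increases $J$ by at least $\sqrt\epsilon\,v_0/4$, and increases $\Phi$ by at most $C\ell\rho^{2k}v_0$.*
3. *Any output is $\epsilon$-stationary.*

*Proof.* **Item 1.** By (9), a failed test satisfies
$${\rm sign}(\hat{\mathcal T})\,\mathbb E_{D_x}[(\mathcal Tu)(Y_x-\hat Y)]\ge\gamma v/2 .$$
With step size $\beta=\gamma v/(2C_0^2v^{2q})$, the unclipped update changes $\Phi$ by at most
$$-\beta\gamma v+\beta^2C_0^2v^{2q}=-\gamma^2v^{2-2q}/(4C_0^2).$$
Clipping cannot increase $\Phi$, because $Y_x$ lies in the clipping range.

**Item 2.** The choice of $y$ gives $M(y)-M(x)\ge\sqrt\epsilon\,v_0/2$. Since $x$ is an interpolation node, $|M(x)-J(x)|\le\gamma v_0/\ell$. Since the test passed, $|M(y)-J(y)|\le2\gamma v_0+C\gamma v_0/\ell$. This proves the increase of $J$. The change in $\Phi$ follows from the two Lipschitz bounds of Lemma 6, because $|Y_x|$, $|Y_y|$ and $|\hat Y|$ are at most $C_Y\rho^k$.

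**Item 3.** An interior maximizer in Step 3 has $\|\nabla M(y)\|\le\sqrt\epsilon/2$. Hence
$$\|\nabla\hat S(y)+A_0E\|\le\sqrt\epsilon/2+C\gamma/\ell .$$
All tests passed and $i^*\le C\ell$, so $\|A_{i^*}E-A_0E\|\le C\ell\gamma$. Apply $A_{i^*}$ to the three terms of (8). It is exact on $\mathsf p$, and so
$$\|A_{i^*}E-\nabla E(y)\|\le C\rho^kv_{i^*}^{q-1}+C\gamma/\ell\le C\gamma .$$
Since $J=\hat S+E$, we obtain $\|\nabla J(y)\|\le\sqrt\epsilon/2+C\ell\gamma\le\sqrt\epsilon$. ∎

### C.3 Proof of Theorem 2

An iteration whose finest scale is $v$ uses $\widetilde{\mathcal O}(\epsilon^{-1}v^{-2})$ fragments.

**Actor updates.** Since $J\in[0,1]$, Lemma 7 allows at most $4/(\sqrt\epsilon\,v_0)$ of them. Their total cost is $\widetilde{\mathcal O}(\epsilon^{-3/2}h^{-3})$.

**Critic updates.** Initially $\Phi\le C\rho^{2k}$, and the actor updates add at most $C\ell\rho^{2k}\epsilon^{-1/2}$ in total. Since $\Phi\ge0$, the scales of the failed tests satisfy
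$$\sum_{\text{failures}}v^{2-2q}=\widetilde{\mathcal O}\big(\rho^{2k}\epsilon^{-3/2}\big).\tag{10}$$
Because $v\le h$ and $q\ge2$, we have $v^{-2}\le h^{2q-4}v^{2-2q}$. Using $\rho^{2k}h^{2q-1}=\epsilon$, these iterations cost
$$\widetilde{\mathcal O}\big(\epsilon^{-5/2}\rho^{2k}h^{2q-4}\big)=\widetilde{\mathcal O}\big(\epsilon^{-3/2}h^{-3}\big).$$

**The last iteration.** Every term in (10) is at least $1$, so the algorithm terminates. If $i^*=1$, the last iteration costs $\widetilde{\mathcal O}(\epsilon^{-1}h^{-2})$. Otherwise, minimality of $i^*$ gives $v_{i^*}^{2-2q}\le C\rho^{2k}/\gamma^2$. This is within the bound (10), so the preceding estimate covers this iteration too.

The total is $\widetilde{\mathcal O}(\mathsf N(\epsilon,k))$, and the output is $\epsilon$-stationary by Lemma 7. ∎
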